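# SIMPLIFYING THE ANALYSIS OF GEOMETRY-AWARE TEACHING VIA ONE REFERENCE BATCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometry-Aware Teaching (GAT) selects batches by a curvature-aware score and presents them to a preconditioned kernel learner. Its main convergence theorem gives linear rates for GAT and for the first-order Greedy and Random teachers. We prove this theorem, with the same hypotheses, constants and one-round refinements, from a single recursion. Each deterministic teacher needs only a one-line comparison with the batch of largest residuals. The proof uses no matrix square roots, squared-operator inequalities, matrix expectations or Jensen's inequality. It also shows that GAT's rate does not require exact batch maximization. Finally, a short exchange argument recovers GAT's finite-horizon optimality in complete pool spaces.

## 1 INTRODUCTION

Nonparametric teaching (Zhang et al., 2023) asks which examples bring a functional gradient learner to a known target quickly. Anonymous (2027), henceforth *the source paper*, introduces GAT, in which the pool Hessian enters both the choice of examples and the update. Its main result, Theorem 8, gives GAT a rate with no explicit dependence on the kernel condition number, together with condition-dependent rates for Greedy and Random.

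The original proof follows the differences between these methods. It derives one descent estimate in whitened coordinates and another in native coordinates, bounds three selection gains, and iterates three recursions. This suggests a question: *Can one quantity account for the progress of all three methods?*

The mean squared residual of the presented batch does so. In the norm defined by its own update, each learner reduces its squared error by at least a fixed multiple of this quantity. It remains to show that each teacher presents enough residual. For Random this is an average. For Greedy and GAT it follows because their batch scores at least as well as the batch of largest residuals.

The contributions of this note are:

- A self-contained proof of the full convergence theorem, using one descent estimate and one reference batch (Theorem 2).
- An extension, by the same proof, to inexact preconditioners and to the approximate batch search used in the source paper's experiments (Corollary 3).
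- A shorter proof of the source paper's finite-horizon optimality result (Proposition 4).

## 2 Related Works

**Nonparametric Teaching.** Iterative machine teaching (Liu et al., 2017) assesses an example by expanding the squared distance to the target after one update. Zhang et al. (2023) introduce Random and Greedy teachers for learners in a reproducing kernel Hilbert space (RKHS). GAT and the statements of Theorem 2 and Proposition 4 belong to the source paper, which contains the only earlier proof of the full theorem known to us. Its Appendix A.4 also analyzes the largest-residual batch as a separate teacher. Here that batch instead serves as the comparison that controls both Greedy and GAT.

**Row-Action Methods.** Our descent calculation follows the standard analysis of randomized Kaczmarz (Strohmer & Vershynin, 2009), its averaged block form (Necoara, 2019), and stochastic contraction processes (Dereziński & Dong, 2026). Unifying methods through the choice of norm is the idea behind sketch-and-project (Gower & Richtárik, 2015). Our bound on the step length is the quadratic case of cocoercivity (Baillon & Haddad, 1977). The closest joint treatments of greedy and random selection are Griebel & Oswald (2012) and Gower et al. (2019). Allowing a constant-factor loss in selection is the weak greedy principle (Temlyakov, 2000). For the projections of Gower et al., squared step length equals sketched loss. GAT's score generally differs from its batch loss, and the reference batch connects the two. No result from these works is assumed below.

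**Discrete Search.** The allocation problem behind Proposition 4 also arises in searching for a hidden object with one or several sensors (Black, 1965; Song & Teneketzis, 2004). Exchange arguments are a standard tool for such problems.

## 3 Background

**Notation.** For symmetric $A\succeq0$, write $\|x\|_A^2=x^\top Ax$. Expanding $\|x-y\|_A^2\ge0$ gives

$$2x^\top Ay\le\|x\|_A^2+\|y\|_A^2. \tag{1}$$

A *batch* is a subset of $\{1,\dots,n\}$ of fixed size $B$, where $1\le B\le n$. We use the convention $0^0=1$.

**Finite-Pool Teaching.** In an orthonormal basis of a $d$-dimensional working RKHS, a function is a vector $c\in\mathbb R^d$, and its value at pool point $i$ is $\psi_i^\top c$. The pool and batch Hessians of the squared loss are

$$H=\frac1n\sum_{i=1}^n\psi_i\psi_i^\top,\qquad H_{\mathcal B}=\frac1B\sum_{i\in\mathcal B}\psi_i\psi_i^\top .$$

**Assumption 1** (Realizable finite pool)**.** *The vectors $\psi_i$ are nonzero, $H\succ0$, and the labels are $y_i=\psi_i^\top c_*$. The constant $R\ge1$ satisfies $H_{\mathcal B}\preceq RH$ for every batch.*

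This is the source paper's Assumption 5, together with an equivalent form of its Equation 19. Put

$$\alpha=\lambda_{\min}(H),\qquad \beta=\lambda_{\max}(H),\qquad \kappa=\frac\beta\alpha,\qquad \chi=\frac{\max_i\|\psi_i\|_2^2}{\min_i\|\psi_i\|_2^2}.$$

At round $t$, the error is $e_t=c_t-c_*$ and the residuals are $r_{t,i}=\psi_i^\top e_t$. The pool risk is $E_t=\frac12\|e_t\|_H^2$, and $V_t=\frac12\|e_t\|_2^2$ is half the squared RKHS distance. A batch has gradient, mean squared residual and score

$$g_{t,\mathcal B}=H_{\mathcal B}e_t,\qquad S_t(\mathcal B)=e_t^\top g_{t,\mathcal B}=\frac1B\sum_{i\in\mathcal B}r_{t,i}^2,\qquad q_t(\mathcal B)=g_{t,\mathcal B}^\top H^{-1}g_{t,\mathcal B}.$$

**Teaching protocol.** Fix $0<\nu\le1$ and set $\omega_\nu=\nu(2-\nu)$. The methods choose $\mathcal B_t$ and update as follows, with any tie-breaking rule.

| Method | Batch $\mathcal B_t$ | Update $c_{t+1}-c_t$ |
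|---|---|---|
| GAT | maximizes $q_t$ | $-\frac{\nu}{R}H^{-1}g_{t,\mathcal B_t}$ |
| Greedy | has the $B$ largest values of $r_{t,i}^2\lVert\psi_i\rVert_2^2$ | $-\frac{\nu}{\beta R}g_{t,\mathcal B_t}$ |
| Random | is uniform given the history | $-\frac{\nu}{\beta R}g_{t,\mathcal B_t}$ |

On each method's own trajectory, whenever $E_t>0$, define the gains

$$\theta_t=\frac{S_t(\mathcal B_t)}{2E_t},\qquad \gamma_t=\frac{q_t(\mathcal B_t)}{2E_t}.$$

## 4 Convergence from One Reference Batch

We first state the convergence theorem, then relax its requirements, and finally consider optimality for a fixed learner. All proofs are in Appendix A.

### 4.1 One Recursion for Three Methods

**Theorem 2** (Convergence of GAT, Greedy, and Random; Theorem 8 of the source paper)**.** *Under Assumption 1 and the teaching protocol, from a common initialization and for every integer $t\ge0$,*

$$\begin{aligned}
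E_t^{\rm GAT}&\le(1-\omega_\nu/R^2)^tE_0,\\
E_t^{\rm Greedy}&\le\kappa\big(1-\omega_\nu/(\chi\kappa R)\big)^tE_0,\\
\mathbb EE_t^{\rm Random}&\le\kappa\big(1-\omega_\nu/(\kappa R)\big)^tE_0.
\end{aligned} \tag{2}$$

*Moreover, at states with positive error,*

$$\begin{aligned}
\text{GAT:}\quad&E_{t+1}\le(1-\omega_\nu\gamma_t/R^2)E_t,&&\gamma_t\ge1,\\
\text{Greedy:}\quad&V_{t+1}\le\big(1-\omega_\nu\theta_t/(\kappa R)\big)V_t,&&\theta_t\ge1/\chi.
\end{aligned} \tag{3}$$

All three bounds in Equation 2 have the form $k\big(1-\omega_\nu/(CkR)\big)^tE_0$. The learner determines $k\in\{1,\kappa\}$, which measures the mismatch between its norm and the risk. The teacher determines $C\in\{R,\chi,1\}$, for which $\theta_t\ge1/C$ in conditional expectation. For Greedy and GAT, we obtain $C$ by comparison with a *reference batch* $\mathcal W_t$, consisting of $B$ indices with the largest $r_{t,i}^2$.

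### 4.2 Approximate Search and Approximate Curvature

Since the proof compares the selected batch with only one competitor, global maximization is unnecessary.

**Corollary 3** (Inexact Teachers and Learners)**.** *Under Assumption 1, let $0<\nu<2$, and fix a symmetric $M$ with $RH\preceq M\preceq kRH$. Let the learner use $c_{t+1}=c_t-\nu M^{-1}g_{t,\mathcal B_t}$. Then*

$$\mathbb EE_t\le k\Big(1-\frac{\omega_\nu}{CkR}\Big)^tE_0,$$

*where $C=1$ for Random selection, $C=\chi$ for Greedy selection, and $C=R$ for any teacher satisfying $q_t(\mathcal B_t)\ge q_t(\mathcal W_t)$ in every round.*

The local search in Appendix C.2 of the source paper includes $\mathcal W_t$ among its starting batches, accepts only improvements, and returns the best result. With $M=RH$, it therefore satisfies the same bound as exact GAT. This covers that paper's realizable curve experiment, which its exact-selection analysis does not.

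### 4.3 Optimality for a Fixed Learner

When $d=n$, GAT itself selects the largest residuals, and this choice is optimal over any horizon.

**Proposition 4** (Finite-Horizon Optimality; Proposition 10 of the source paper)**.** *Under Assumption 1, let $d=n$ and $0<\nu\le1$. Fix the learner $c_{t+1}=c_t-(\nu B/n)H^{-1}g_{t,\mathcal B_t}$. For every integer $T\ge0$, GAT selection minimizes $E_T$ over all batch sequences. In particular, it does at least as well as Greedy or Random selection for this learner, and Random selection has $\mathbb EE_T=(1-\omega_\nu B/n)^TE_0$. If $\nu=1$, GAT has zero risk after $\lceil n/B\rceil$ rounds.*

## 5 Comparison of the Proofs

The table compares the complete proofs of Theorem 2, counting the source paper's Lemmas 6 and 7.

| Ingredient | Source paper, A.2–A.4 | This note, A.1 |
|---|---|---|
| Descent calculations | two | one |
| Recursions iterated | three | one |
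| Change of coordinates | whitening by $H^{\pm1/2}$ | none |
| Step-length control | $0\preceq A\preceq LI\Rightarrow A^2\preceq LA$, twice | Equation 1, once |
| Lower bound on GAT's score | matrix expectation and Jensen's inequality | Equation 1 at $\mathcal W_t$ |
| Quantities averaged | $H_{\mathcal B}$, $q_t$, weighted and unweighted squared residuals | squared residuals |
| Property of GAT's batch used | maximal among all $\binom nB$ batches | scores at least as well as one batch |

For Random alone, our argument is essentially the classical Kaczmarz calculation. The saving is that the rest of the theorem follows from the same calculation, with one additional chain of inequalities for each deterministic teacher.

For Proposition 4, the original proof characterizes the feasible presentation counts, constructs a schedule realizing them, sorts an optimal count vector, and verifies a dynamic-programming identity. Exchanging points directly in a schedule replaces these four steps.

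## 6 Concluding Remarks and Future Work

The guarantees for GAT, Greedy and Random are instances of one estimate, with one constant from the learner and one from the teacher. Comparing with the largest-residual batch shortens the proof and removes the need for exact search. The argument uses realizability and a constant Hessian, so misspecified targets and other losses require further analysis.

## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Section 3 contains all definitions, and Appendix A contains all proofs. No claim depends on an experiment.

# Appendix

## A PROOFS

### A.1 Proof of Theorem 2

*Proof.* Set $(M,k)=(RH,1)$ for GAT and $(M,k)=(\beta RI,\kappa)$ for the other two methods. Since $\alpha I\preceq H\preceq\beta I$, in every case

$$H_{\mathcal B_t}\preceq RH\preceq M\preceq kRH,\qquad e_{t+1}=e_t-\nu u,\quad\text{where } Mu=H_{\mathcal B_t}e_t .$$

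A zero error stays zero, so consider a round with $E_t>0$, and write $S=S_t(\mathcal B_t)$.

**The learner.** By Equation 1 and $H_{\mathcal B_t}\preceq M$,

$$2\|u\|_M^2=2u^\top H_{\mathcal B_t}e_t\le\|u\|_M^2+S,\qquad\text{so}\qquad\|u\|_M^2\le S. \tag{4}$$

Also $e_t^\top Mu=S=\theta_t\|e_t\|_H^2\ge\theta_t\|e_t\|_M^2/(kR)$. Therefore

$$\|e_{t+1}\|_M^2=\|e_t\|_M^2-2\nu S+\nu^2\|u\|_M^2\le\|e_t\|_M^2-\omega_\nu S\le\Big(1-\frac{\omega_\nu\theta_t}{kR}\Big)\|e_t\|_M^2. \tag{5}$$

**The teacher.** The numbers $r_{t,i}^2$ have mean $2E_t$. Hence Random's $\theta_t$ has conditional mean $1$, and the batch $\mathcal W_t$ of the $B$ largest satisfies $S_t(\mathcal W_t)\ge2E_t$.

Greedy maximizes the sum of $w_ir_{t,i}^2$ over the batch, where $w_i=\|\psi_i\|_2^2/\min_j\|\psi_j\|_2^2\in[1,\chi]$. Thus

$$\chi S\ \ge\ \frac1B\sum_{i\in\mathcal B_t}w_ir_{t,i}^2\ \ge\ \frac1B\sum_{i\in\mathcal W_t}w_ir_{t,i}^2\ \ge\ S_t(\mathcal W_t)\ \ge\ 2E_t. \tag{6}$$

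For GAT, $q_t(\mathcal B_t)=R\|u\|_M^2$, so

$$RS\ \ge\ q_t(\mathcal B_t)\ \ge\ q_t(\mathcal W_t)\ \ge\ 2S_t(\mathcal W_t)-2E_t\ \ge\ 2E_t. \tag{7}$$

The first inequality is Equation 4. The third is Equation 1 with $A=H$, $x=e_t$ and $y=H^{-1}g_{t,\mathcal W_t}$.

**Conclusion.** Dividing by $2E_t$ gives $\theta_t\ge1/\chi$ for Greedy and $\theta_t\ge\gamma_t/R\ge1/R$ for GAT. Equation 5 now yields Equation 3, because $\|e_t\|_M^2$ equals $2RE_t$ for GAT and $2\beta RV_t$ for Greedy.

Let $C=R,\chi,1$ for GAT, Greedy and Random, respectively. Put $\rho=1-\omega_\nu/(CkR)$, which is nonnegative because $\omega_\nu\le1\le CkR$. Taking conditional expectations in Equation 5 and iterating gives

$$2R\,\mathbb EE_t\le\mathbb E\|e_t\|_M^2\le\rho^t\|e_0\|_M^2\le2kR\,\rho^tE_0 .$$

This is Equation 2. ∎

### A.2 Proof of Corollary 3

*Proof.* Equation 5 uses only $H_{\mathcal B_t}\preceq M\preceq kRH$ and $\omega_\nu\ge0$. The teacher estimates concern only the current state and batch. In particular, $q_t(\mathcal B_t)\le RS_t(\mathcal B_t)$ follows from Equation 4 with $RH$ in place of $M$, whichever update is then applied. The only property of the selection rule used in Equation 7 is $q_t(\mathcal B_t)\ge q_t(\mathcal W_t)$. Since $0<\omega_\nu\le1$ for $0<\nu<2$, the final iteration in A.1 applies unchanged. ∎

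### A.3 Proof of Proposition 4

*Proof.* The square matrix $\Psi$ with rows $\psi_i^\top$ satisfies $\Psi^\top\Psi=nH\succ0$, so $\Psi H^{-1}\Psi^\top=nI$. It follows that $q_t(\mathcal B)=nB^{-2}\sum_{i\in\mathcal B}r_{t,i}^2$, so GAT selects $B$ largest squared residuals. It also follows that an update multiplies the presented residuals by $1-\nu$ and fixes the others. With $\sigma=(1-\nu)^2\in[0,1)$, a sequence presenting point $i$ exactly $m_i$ times therefore has

$$2nE_T=\sum_i r_{0,i}^2\,\sigma^{m_i}.$$

The case $T=0$ is trivial. For $T\ge1$, let $\mathcal G$ be GAT's first batch. Among the finitely many optimal sequences, choose one maximizing $|\mathcal B_0\cap\mathcal G|$. Suppose $\mathcal B_0\ne\mathcal G$, and take $i\in\mathcal G\setminus\mathcal B_0$ and $j\in\mathcal B_0\setminus\mathcal G$. Then $r_{0,i}^2\ge r_{0,j}^2$. Replace $j$ by $i$ in $\mathcal B_0$.

- If some later batch contains $i$ but not $j$, also replace $i$ by $j$ in that batch. All counts, and hence $E_T$, are unchanged.
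- Otherwise every later batch containing $i$ contains $j$, so the original counts satisfy $m_i\le m_j-1$. The replacement changes $2nE_T$ by
$$(1-\sigma)\big(r_{0,j}^2\sigma^{m_j-1}-r_{0,i}^2\sigma^{m_i}\big)\le0 .$$

Either case gives an optimal sequence with larger overlap, a contradiction. Thus some optimal sequence starts with $\mathcal G$. Induction on $T$, applied to the state after that batch, shows that GAT is optimal.

This comparison includes Greedy's sequence and every realization of Random's. Random includes each point with conditional probability $B/n$, so each round multiplies its expected risk by $1-(1-\sigma)B/n=1-\omega_\nu B/n$. Finally, some sequence of $\lceil n/B\rceil$ batches covers the pool. At $\nu=1$ it reaches zero risk, and by optimality so does GAT. ∎
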